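# Mechanical Gamblers: The Exact Price of a Computable Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian with a computable prior can guess correctly all but a vanishing fraction of the bits of every computable sequence. We determine how well such an agent can do when the data come from an arbitrary computable chance process and the task is an arbitrary finite decision problem. The least long-run regret that she can guarantee is given by an explicit finite iteration of concave envelopes. The same formula covers any machine whose provisional answers move up an order of bounded height. For guessing bits, the optimal excess error rate is exactly $1/4$ for one computable Bayesian and approaches $1/(2eI_0(1))\approx .145$ for large committees of them. We also characterize the decision problems in which computable Bayesians cannot learn all computable sequences although other machines can, and the semialgebraic constraints on chances under which a universal forecasting machine exists.

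## 1. Introduction

Suppose that an agent must act each day before seeing that day's outcome. The outcomes are generated by a chance process, about which she knows only that it is computable. An insider who knew the process could always choose an act of least expected loss. Call the amount by which the agent's expected loss exceeds the insider's her *regret*. How small can she make her average regret in the long run?

If she may use any prior, she can make it zero by using a mixture of all computable measures (Solomonoff 1978). But no such mixture is computable. If she must be a machine that always halts with an answer, she faces the diagonal argument of Putnam (1963): the process can run her program and then produce the outcome worst for her (see Sterkenburg 2019 and Belot 2020). Positive results for such machines therefore restrict the task, for instance to ergodic processes (Dębowski and Steifer 2020) or to competition with primitive recursive rivals (Leshem 2026).

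There is room between these extremes. Podnieks (1975) found a machine, not halting on all inputs, whose rate of errors and silences vanishes on every computable sequence. Belot (2025, Propositions 1 and 11) showed that the guesses of this or any other binary extrapolator can be reproduced by a computable prior. Diagonalization is blocked because equality of computable credences is undecidable. So for this task Bayesianism costs a computable learner no power, in contrast with the identification tasks of Osherson, Stob, and Weinstein (1988) and Juhl (1993).

Those two results concern deterministic data and one kind of bet. Our aim is to settle the general question. Theorem 1 gives the exact optimal guarantee for a wide class of learners, including total machines, partial machines, and computable Bayesians. It allows any semialgebraic compact constraint on the chances, and it has the results of Putnam and Podnieks as special cases. Its main consequences are these.

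- Some computable Bayesian has, on every computable binary process, an error rate almost surely within $1/4$ of the insider's. No smaller constant is possible. Committees of computable Bayesians can do strictly better, and we find their exact limit.
- Bayesianism does restrict computable learners, and we say exactly when it prevents universal learning of computable sequences. Adding an option to pass is already enough.
- A single partial machine can learn the chances of every computable process with chances in a set $K$ of the above kind if and only if no point of $K$ is a mixture of other points of $K$.

The proofs draw on several older ideas. Splittings and concave envelopes come from Aumann and Maschler (1995), and their dual use as vectors of promised payoffs goes back to Blackwell (1956). Waiting on a slowly growing pool of programs is Podnieks's device. Keeping accounts for advisers resembles the constructions of Garrabrant *et al.* (2016) and Oesterheld, Demski, and Conitzer (2023), whose advisers obey time bounds that ours do not. The lower bound is related to the trick of waiting until a halting frequency is nearly maximal (see Bienvenu, Desfontaines, and Shen 2016). For a qualitative impossibility result on identifying computable measures, see Bienvenu *et al.* (2018).

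## 2. Framework

### 2.1 *Sources*

Fix a finite set $Y$ of at least two *outcomes*. Strings and sequences are over $Y$. We write $S(n)$ for the $n$th term of a sequence $S$ and $S{\restriction}n$ for its first $n$ terms.

Let $\Delta\subset\mathbb R^Y$ be the simplex of probability vectors and $\Delta^\circ$ the set of strictly positive ones. Let $\delta_y$ be the vertex concentrated on $y$, and let $\Delta_{\rm det}$ be the set of vertices. The norm $\|\cdot\|$ is the $\ell^1$ norm.

A probability measure $P$ on $Y^\omega$ is *computable* if the probability $P(\sigma)$ of beginning with $\sigma$ can be computed from $\sigma$ to any precision. When $P(\sigma)>0$, we write $P(\cdot\mid\sigma)\in\Delta$ for the chances of the next outcome.

For $K\subseteq\Delta$, a *$K$-source* is a computable $P$ with $P(\cdot\mid\sigma)\in K$ whenever $P(\sigma)>0$. So the $\Delta$-sources are all the computable measures, and the $\Delta_{\rm det}$-sources are the point masses on computable sequences.

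### 2.2 *Tame Sets*

Call a subset of a Euclidean space *tame* if it is first-order definable without parameters in the ordered field of reals, that is, if it is semialgebraic over $\mathbb Q$. Functions and relations are tame if their graphs are. A point is *algebraic* if its coordinates are real algebraic numbers. Such points have finite codes.

We use two results of Tarski (1951). First-order statements about the real field with algebraic parameters are decidable. And a first-order condition with algebraic parameters that has a real solution has an algebraic one, which can therefore be found by search.

### 2.3 *Deliberators*

**Definition 1.** A *problem* consists of the following tame objects:

- a non-empty compact set $K\subseteq\Delta$;
- a non-empty set $Q$ of *verdicts*, with a strict partial order $\prec$ whose ascending chains have at most $h$ steps, for some integer $h\ge1$;
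- a *cost* $R:Q\times K\to[0,1]$ with $|R(q,p)-R(q,p')|\le L\|p-p'\|$ for some constant $L$.

We write $d(q)$ for the greatest number of steps in an ascending chain from $q$.

Here $R(q,p)$ is the cost of verdict $q$ when the true chances are $p$, and $q\prec r$ means that further computation may replace $q$ by $r$.

**Definition 2.** A *deliberator* is a total computable map assigning to each string $\sigma$ and stage $s\ge0$ an algebraic point $M_s(\sigma)\in Q$, with $M_s(\sigma)\preceq M_{s+1}(\sigma)$. Its *final verdict* $M(\sigma)$ is the eventual value of $M_s(\sigma)$. When $S$ is drawn from a $K$-source $P$, its *average cost* is

$$C_N=\frac1N\sum_{n<N}R\big(M(S{\restriction}n),\,P(\cdot\mid S{\restriction}n)\big).$$

Its *worst-case cost* is $\sup_P\limsup_N \mathbb E_P[C_N]$, where $P$ ranges over $K$-sources.

A deliberator need never know that its verdict is final. A partial machine is the simplest example: its verdict is silence unless and until it halts. We will see in Section 6 that computable Bayesians are another.

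## 3. The Value of a Problem

A *splitting* of $p\in K$ is a finite convex combination $p=\sum\lambda_ip_i$ with each $p_i\in K$ and each $\lambda_i>0$. For bounded $f:K\to\mathbb R$, the *concave envelope* $\operatorname{cav}f(p)$ is the supremum of $\sum\lambda_if(p_i)$ over splittings of $p$. By Carathéodory's theorem, $|Y|+1$ terms suffice, so taking envelopes preserves tameness.

**Definition 3.** By recursion on $d(q)$, put

$$u_q(p)=\min\Big\{R(q,p),\ \inf_{r\succ q}\operatorname{cav}u_r(p)\Big\},$$

where an empty infimum is ignored. The *value* of the problem is

$$v=\inf_{q\in Q}\ \sup_{p\in K}u_q(p).$$

The map $(q,p)\mapsto u_q(p)$ is tame and takes values in $[0,1]$. Since taking envelopes is idempotent,

$$q\prec r\quad\text{implies}\quad\operatorname{cav}u_q\le\operatorname{cav}u_r.\tag{1}$$

**Theorem 1.** In every problem, the least worst-case cost of a deliberator is $v$. Moreover, a single deliberator satisfies $\limsup_NC_N\le v$ almost surely under every $K$-source.

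The two halves are proved in Sections 4 and 5. The recursion can be read as follows. A learner who has come to regard $p$ as the chances can keep her verdict and pay $R(q,p)$. Or she can move to $r$. But longer computation may then reveal that $p$ was only an average of finer chances, and $\operatorname{cav}u_r(p)$ measures the worst such discovery.

**Example 1 (Putnam and Podnieks).** Let $Y=\{0,1\}$ and identify $p$ with the chance of a 1. The regrets of the two guesses are $R(0,p)=(2p-1)^+$ and $R(1,p)=(1-2p)^+$.

Total extrapolators correspond to $Q=\{0,1\}$ with the empty order. The value is $1$ for both $K=\Delta_{\rm det}$ and $K=\Delta$. It is $1/2$ if the verdicts are lotteries over guesses.

For partial extrapolators, put a silent verdict $\bot$ below $0$ and $1$. Scoring silence as an error gives $R(\bot,p)=\max\{p,1-p\}$. Since $\operatorname{cav}u_0(p)=p$ and $\operatorname{cav}u_1(p)=1-p$, we have $u_\bot(p)=\min\{p,1-p\}$. So the value is $0$ for $K=\Delta_{\rm det}$, which is Podnieks's theorem, and $1/2$ for $K=\Delta$.

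**Example 2 (Trial and error).** Following Putnam (1965), let the learner reverse each guess at most $k$ times. The verdicts are pairs $(b,j)$, with $b$ a bit and $0\le j\le k$, and $(b,j)\prec(b',j')$ when $j'<j$.

Take $K=\Delta$ and let $x$ be the chance that $b$ is wrong. Then $\operatorname{cav}u_{(b,0)}=x$, and induction on $j\ge1$ gives

$$u_{(b,j)}=\min\Big\{(2x-1)^+,\frac xj,\frac{1-x}j\Big\},\qquad \operatorname{cav}u_{(b,j)}=\min\Big\{\frac x{j+1},\frac{1-x}j\Big\}.$$

So the value is $1/(2k+1)$. For $K=\Delta_{\rm det}$ it is $0$ as soon as $k\ge1$.

## 4. Hidden Variables

A computable adversary cannot wait for a final verdict. But if a deliberator does better than $v$, it must revise its verdicts often, and the adversary can wait for that. Each revision can then be answered by splitting the chances. Since only $h$ revisions are possible on any input, this cannot go on indefinitely.

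**Proposition 1.** Every deliberator $M$ has worst-case cost at least $v$.

*Proof.* Otherwise there is a rational $\varepsilon\in(0,1)$ such that

$$\limsup_N\mathbb E_P[C_N]<v-\varepsilon\quad\text{for every $K$-source }P.\tag{2}$$

Put $\eta=\varepsilon/(2h+2)$ and $\Phi(q,p)=u_q(p)-\eta\,d(q)$. Then $-1\le\Phi\le R\le1$.

A *plan* of depth $N\ge0$ assigns an algebraic point $\pi(\sigma)\in K$ to each string of length less than $N$. Reading these points as next-outcome chances gives probabilities $P_\pi(\sigma)$. For $N\geq 1$ write

$$\langle g\rangle_\pi=\frac1N\sum_{|\sigma|<N}P_\pi(\sigma)g(\sigma).$$

This is an average in which the strings of each length have total weight $1/N$. The *score* of $\pi$ at stage $s$ is $\langle\Phi(M_s(\sigma),\pi(\sigma))\rangle_\pi$. It is decidable whether a score exceeds a given rational.

Call a rational $c$ *attainable* if every plan has extensions of arbitrarily great depth whose score at some stage exceeds $c$.

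*Step 1: every rational $c<v-\eta h$ is attainable.* Take a rational $c'$ with $c<c'<v-\eta h$. For each $\sigma$, the definition of $v$ supplies an algebraic $p\in K$ with $\Phi(M_0(\sigma),p)>c'$. Use these points to extend a given plan of depth $n$ to depth $N$. The score at stage $0$ is at least $c'-2n/N$, which exceeds $c$ for large $N$.

*Step 2: if $c\ge v-\varepsilon/2$ is attainable, so is $c+\eta\varepsilon/4$.* Let $\pi_0$ be a plan of depth $n$. By searching over plans and stages, we can compute a chain of ever deeper plans $\pi_0\subset\pi_1\subset\pi_2\subset\cdots$ such that each $\pi_i$ with $i\ge1$ scores above $c$ at some stage. Their union defines a $K$-source. By (2), the chain contains plans $\pi$ of arbitrarily large depth $N$ such that, for some $s$,

$$\langle\Phi(M_s(\sigma),\pi(\sigma))\rangle_\pi>c\qquad\text{and}\qquad\langle R(M(\sigma),\pi(\sigma))\rangle_\pi<v-\varepsilon .$$

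Let $D$ be the set of strings of length less than $N$ with $M(\sigma)\ne M_s(\sigma)$. We have

$$\Phi(M_s(\sigma),\pi(\sigma))\le R(M(\sigma),\pi(\sigma))+1_D(\sigma),$$

and hence $\langle1_D\rangle_\pi>\varepsilon/2$.

Consider $\sigma\in D$ with $|\sigma|\ge n$. Write $q=M_s(\sigma)$, $r=M(\sigma)$, and $p=\pi(\sigma)$. Since $q\prec r$, we have $\operatorname{cav}u_r(p)\ge u_q(p)$ and $d(r)\le d(q)-1$. So $p$ has a splitting into algebraic points with

$$\sum_i\lambda_i\Phi(r,p_i)>\Phi(q,p)+\tfrac34\eta .$$

Form a random plan $\pi'$ by choosing $\pi'(\sigma)=p_i$ with probability $\lambda_i$, independently at each such $\sigma$. At all other strings leave $\pi$ unchanged. Then $\pi'$ extends $\pi_0$.

The number $P_{\pi'}(\sigma)$ is a product with one factor for each proper initial segment of $\sigma$. These factors are independent of one another and of $\pi'(\sigma)$, and the mean of each is the corresponding factor for $\pi$. Therefore

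$$\mathbb E\,\big\langle\Phi(M(\sigma),\pi'(\sigma))\big\rangle_{\pi'}=\big\langle\mathbb E\,\Phi(M(\sigma),\pi'(\sigma))\big\rangle_\pi>c+\tfrac38\eta\varepsilon-\frac{3n}N,$$

where the last term covers the strings of length less than $n$. For large $N$, some realization of $\pi'$ thus has $\langle\Phi(M(\sigma),\pi'(\sigma))\rangle_{\pi'}>c+\eta\varepsilon/4$. This number is its score at any stage by which the finitely many verdicts involved are final. Attainability requires only that such a plan and stage exist, so Step 2 is proved.

Since $\eta h<\varepsilon/2$, Step 1 gives an attainable $c\ge v-\varepsilon/2$. Finitely many uses of Step 2 then give an attainable number greater than $1$. But no score exceeds $1$. □

**Remark 1.** By Fatou's lemma, for each deliberator and each $\varepsilon>0$ there is a $K$-source under which $\limsup C_N>v-\varepsilon$ with positive probability. If $K\supseteq\Delta_{\rm det}$, this probability can be brought arbitrarily near $1$. For by Lévy's zero–one law it is near $1$ conditional on some string, and the conditioned measure is again a $K$-source.

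## 5. Keeping Promises

The optimal deliberator will accompany each verdict with a *promise* $z\in\mathbb R^Y$, meaning that its cost will be at most $z\cdot p$ if the chances are $p$. We first check that bounded promises are nearly as good as arbitrary ones.

For an integer $B\ge1$ and $f:K\to[0,1]$, put

$$\operatorname{cav}_Bf(p)=\min\{z\cdot p:\ z\in[-B,B]^Y\text{ and }z\cdot p'\ge f(p')\text{ for all }p'\in K\}.$$

The minimum exists because the admissible $z$ form a compact set containing the constant vector $1$. Define $u^B_q$ and $v_B$ as in Definition 3, with $\operatorname{cav}_B$ in place of $\operatorname{cav}$. The functions $u_q^B$ are definable uniformly in $B$, non-increasing in $B$, and Lipschitz in $p$ with constant $\max\{L,B\}$.

**Proposition 2.** $v_B\to v$ as $B\to\infty$.

*Proof.* Suppose that continuous functions $f_B:K\to[0,1]$ decrease pointwise to $f$. If $g$ is continuous and $g>f$ on $K$, then $g>f_B$ on $K$ for large $B$, since the open sets $\{f_B<g\}$ increase and cover $K$. In particular, $\sup f_B\downarrow\sup f$.

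We claim also that $\operatorname{cav}_Bf_B\downarrow\operatorname{cav}f$. Averaging over splittings shows that $\operatorname{cav}_Bf_B\ge\operatorname{cav}f$. Now let $p\in K$ and $t>\operatorname{cav}f(p)$. As $f$ is upper semicontinuous, the set

$$G=\{(p',t'):p'\in K,\ 0\le t'\le f(p')\}$$

is compact. So is its convex hull, which omits $(p,t)$. Hence there are $a\in\mathbb R^Y$ and reals $b,c$ with

$$a\cdot p'+bt'<c<a\cdot p+bt\quad\text{for all }(p',t')\in G.$$

Taking $(p',t')=(p,f(p))$ shows that $b>0$. The vector with coordinates $z(y)=(c-a(y))/b$ then satisfies $z\cdot p<t$, and $z\cdot p'>f(p')$ throughout $K$. For large $B$ it is admissible for $f_B$, so $\operatorname{cav}_Bf_B(p)<t$. This proves the claim.

Decreasing limits commute with infima. So induction on $d(q)$ gives $u_q^B\downarrow u_q$. Hence $\sup u^B_q\downarrow\sup u_q$ for each $q$, and $v_B\downarrow v$. □

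**Proposition 3.** There is a deliberator for which $\limsup_NC_N\le v$ almost surely under every $K$-source.

*Proof.* Put $B_n=\lfloor\log_2(n+2)\rfloor$ and $\varepsilon_n=1/(n+1)$. We describe the deliberator on an input $\sigma$ of length $n$, writing $B$ for $B_n$.

*Positions.* A *position* is an algebraic pair $(q,z)\in Q\times[-B,B]^Y$ such that $z\cdot p\ge u^B_q(p)$ for all $p\in K$. The deliberator always holds a position, and its provisional verdict is the first component. At stage $0$ it finds an algebraic $q$ with $\gamma_n:=\max_pu_q^B(p)\le v_B+\varepsilon_n$, and takes $z$ to be the constant vector $\gamma_n$. This choice depends only on $n$. By Proposition 2, $\gamma_n\to v$.

An algebraic $p\in K$ *challenges* $(q,z)$ if $R(q,p)>z\cdot p$. In that case $u_q^B(p)\le z\cdot p<R(q,p)$, so $\inf_{r\succ q}\operatorname{cav}_Bu_r^B(p)\le z\cdot p$. There is therefore a position $(r,z')$ with

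$$r\succ q\qquad\text{and}\qquad(z'-z)\cdot p\le\varepsilon_n,\tag{3}$$

and one can be found by search.

*Advisers.* Let $\varphi_0,\varphi_1,\ldots$ effectively enumerate the partial computable functions from strings to algebraic points of $K$. Let $s$ be least such that $\varphi_j$ halts within $s$ steps on every initial segment of $\sigma$, including $\sigma$. We say that adviser $j$ *arrives* at stage $t_j(\sigma)=2^j(2s+1)$. If there is no such $s$, the adviser never arrives. Distinct advisers arrive at distinct stages, and $t_j(\tau)\le t_j(\sigma)$ whenever $\tau$ is an initial segment of $\sigma$.

*Accounts.* There is an account for each ordered pair $(j,i)$ of advisers. Vectors will be charged to these accounts. Let $c_{ji}(\tau)\in\mathbb R^Y$ be the total charged to $(j,i)$ during the run on input $\tau$. The *balance* at $\sigma$ evaluates the earlier charges at the outcomes that occurred:

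$$\operatorname{bal}_{ji}(\sigma)=\sum_{m<n}c_{ji}(\sigma{\restriction}m)\cdot\delta_{\sigma(m+1)} .$$

The account is *open* at $\sigma$ if this balance is at most $n^{2/3}$.

*Sessions.* When an adviser $j<B$ arrives, the deliberator holds *session $j$*. It looks for the least $i<B$ such that $i$ has arrived, account $(j,i)$ is open at $\sigma$, and $\varphi_i(\sigma)$ challenges the current position. If there is one, it moves to a position satisfying (3) for $p=\varphi_i(\sigma)$, charges $z'-z$ to $(j,i)$, and looks again. If there is none, the session ends. The position changes at no other time.

At most $h$ moves occur on any input. So every session ends, and the coordinates of $c_{ji}(\sigma)$ are at most $2hB$ in absolute value.

The balances needed in session $j$ can be computed. On a proper initial segment $\tau$ of $\sigma$, account $(j,i)$ is charged only in session $j$. That session, if held at all, occurs at stage $t_j(\tau)\le t_j(\sigma)$. So it suffices to run the procedure on each such $\tau$ through stage $t_j(\sigma)$. (This is why accounts are indexed by pairs.) By recursion on the length of the input, we have defined a deliberator.

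*The promises are small on average.* For every sequence $S$ and all $N,j,i$,

$$\operatorname{bal}_{ji}(S{\restriction}N)\le N^{2/3}+2hB_N,\tag{4}$$

because the account was open on the last earlier round, if any, in which it was charged. Only the $B_N^2$ accounts with $j,i<B_N$ can have been charged before round $N$.

Now draw $S$ from a $K$-source $P$. Put $p_n=P(\cdot\mid S{\restriction}n)$ and

$$E_{ji}(N)=\sum_{n<N}c_{ji}(S{\restriction}n)\cdot p_n .$$

Then $\operatorname{bal}_{ji}(S{\restriction}N)-E_{ji}(N)$ is a sum of $N$ martingale differences, each bounded by $b=4hB_N$. By the inequality of Azuma (1967), such a sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2Nb^2))$. For $t=N^{2/3}/2$, these probabilities remain summable after multiplication by $B_N^2$. So by Borel–Cantelli, almost surely, for all large $N$ and all $j,i$,

$$|\operatorname{bal}_{ji}(S{\restriction}N)-E_{ji}(N)|\le\tfrac12N^{2/3}.\tag{5}$$

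Let $z_n$ be the final promise on input $S{\restriction}n$. It equals the initial promise plus all the charges made on that input. By (4) and (5), almost surely,

$$\sum_{n<N}z_n\cdot p_n=\sum_{n<N}\gamma_n+\sum_{j,i<B_N}E_{ji}(N)\le Nv+o(N).\tag{6}$$

*The promises are kept.* Since $P$ is computable, some adviser $k$ satisfies $\|\varphi_k(\sigma)-P(\cdot\mid\sigma)\|\le\varepsilon_{|\sigma|}$ whenever $P(\sigma)>0$. (Approximate the chances by a rational vector and search for a nearby algebraic point of $K$.) By (3), for every $j$,

$$c_{jk}(S{\restriction}n)\cdot p_n\le h\varepsilon_n+2hB_n\varepsilon_n .$$

So $E_{jk}(N)\le O(\log^2N)$, uniformly in $j$. By (5), almost surely, for all large $n$, every account $(j,k)$ is open at $S{\restriction}n$.

Take such an $n$ with $B_n>k$. On input $S{\restriction}n$, session $k$ is held, and only finitely many sessions are held in all. At the end of the last one, adviser $k$ has arrived and its account for that session is open. So $\varphi_k(S{\restriction}n)$ does not challenge the final position. It follows that

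$$R(M(S{\restriction}n),p_n)\le z_n\cdot p_n+(L+B_n)\varepsilon_n .$$

Summing and using (6) gives $\limsup C_N\le v$ almost surely. □

Costs are bounded, so Fatou's lemma shows that this deliberator has worst-case cost at most $v$. This completes the proof of Theorem 1.

## 6. Bayesian Gamblers

### 6.1 *Priors as Deliberators*

A *decision problem* is a finite set $A$ of acts, each with a rational loss vector $\ell_a\in[0,1]^Y$. The regret of $a$ at $p$ is

$$\rho(a,p)=\ell_a\cdot p-\min_{a'}\ell_{a'}\cdot p .$$

Let $T(p)$ be the set of acts with zero regret at $p$, and let $\mathcal T=\{T(p):p\in\Delta^\circ\}$. A *tie-breaking rule* $\theta$ assigns to each $T\in\mathcal T$ a lottery $\theta_T$ over $T$.

**Definition 4.** A *computable Bayesian* consists of a computable prior $\mu$, positive on every string, together with a computable assignment of an algebraic tie-breaking rule $\theta^\sigma$ to each string. Having seen $\sigma$, she acts according to the lottery that $\theta^\sigma$ assigns to $T(\mu(\cdot\mid\sigma))$.

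As in Belot (2025), it is the prior that is computable. The agent need not be able to detect exact ties.

For a given $K$, the *Bayesian problem* has as verdicts the pairs $(\theta,T)$ with $T\in\mathcal T$. We put $(\theta,T)\prec(\theta',T')$ when $\theta'=\theta$ and $T'\subsetneq T$. The cost is expected regret:

$$R((\theta,T),p)=\sum_a\theta_T(a)\rho(a,p).$$

The next result extends Proposition 11 of Belot (2025) to arbitrary decision problems.

**Proposition 4.** The maps $\sigma\mapsto(\theta^\sigma,T(\mu(\cdot\mid\sigma)))$ arising from computable Bayesians are exactly the final-verdict maps of deliberators for the Bayesian problem.

*Proof.* Given $\mu$ and $\sigma$, begin with $A$ and delete an act whenever approximations to $\mu(\cdot\mid\sigma)$ show that another act is strictly better. This produces a computable decreasing sequence of sets, eventually equal to $T(\mu(\cdot\mid\sigma))\in\mathcal T$. Its infinitely many terms that lie in the finite set $\mathcal T$, paired with $\theta^\sigma$, are the provisional verdicts of a deliberator.

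Conversely, let $M_s(\sigma)=(\theta^\sigma,T_s)$. For each $T\in\mathcal T$ fix an algebraic $p_T\in\Delta^\circ$ with $T(p_T)=T$. Define a prior by

$$\mu(\cdot\mid\sigma)=\sum_{s\ge0}2^{-s-1}p_{T_s}.$$

It is computable and positive on every string. The $s$th term of the expected loss is minimized by exactly the acts in $T_s$. These sets have non-empty intersection, so the sum is minimized by exactly the acts in $\bigcap_sT_s$, which is the final set. □

**Corollary 1.** For every decision problem and every non-empty compact tame $K$, the least worst-case regret of a computable Bayesian is the value of the Bayesian problem. Some computable Bayesian meets this bound almost surely under every $K$-source.

### 6.2 *Guessing Bits*

**Corollary 2.** For guessing bits from arbitrary computable measures, the least worst-case regret of a computable Bayesian is $1/4$. If ties must be broken without randomization, it is $1/3$.

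*Proof.* A tie-breaking rule is the probability $t$ of guessing 1 at a tie. The verdicts with a single optimal guess have $\sup u=1$ and envelopes $p$ and $1-p$. For the tied verdict,

$$u(p)=\min\{\,t(1-2p)^++(1-t)(2p-1)^+,\ p,\ 1-p\,\}.$$

Its maximum is the larger of $t/(1+2t)$ and $(1-t)/(3-2t)$. This is least at $t=1/2$, where it is $1/4$. At $t=0$ and $t=1$ it is $1/3$. For the second assertion, apply Theorem 1 and the proof of Proposition 4 with only these two rules allowed. □

### 6.3 *When Bayesianism Is Restrictive*

Take $K=\Delta_{\rm det}$. All splittings are trivial, so $\operatorname{cav}f=f$. Partial machines correspond to $Q=A\cup\{\bot\}$, with $\bot$ below the acts and costing $1$. Their value is $0$. So in every decision problem, some partial machine has vanishing average regret on every computable sequence. Bayesians cannot always match this.

**Corollary 3.** On computable sequences, the least worst-case regret of a computable Bayesian is

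$$\min_{T\in\mathcal T}\ \max_{y\in Y}\ \min_{a\in T}\rho(a,\delta_y).$$

So some computable Bayesian has vanishing average regret on every computable sequence if and only if there is a single $p\in\Delta^\circ$ such that $T(p)$ contains a best act for each outcome.

*Proof.* Here $u_{(\theta,T)}(\delta_y)$ is the minimum of $R((\theta,T'),\delta_y)$ over $T'\in\mathcal T$ with $T'\subseteq T$. This is at least $\min_{a\in T}\rho(a,\delta_y)$. For equality, take $T'=T((1-\lambda)p_T+\lambda\delta_y)$ with $\lambda>0$ small. This set consists of the members of $T$ that do best at $y$. □

**Example 3.** In guessing bits, the credence $p=1/2$ meets the condition, which accounts for Belot's universal prior. Now allow the agent also to pass, at a fixed rational loss $c\in(0,1/2)$. No credence makes both guesses optimal, and the formula gives $c$. So no computable Bayesian has a better guarantee than an agent who always passes, while the average loss of Podnieks's machine vanishes on every computable sequence. The lack of confidence that Belot (2025, §6) finds in powerful computable priors here becomes a loss of learning power.

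### 6.4 *Committees*

Return to guessing bits with $K=\Delta$. A *committee* is a finite list of computable Bayesians. Before each bit, one member is drawn uniformly at random to make the guess, so the committee's regret is the average of its members' regrets. Put

$$\kappa=\frac1{2e\,I_0(1)}\approx .145,\qquad\text{where}\quad I_0(x)=\sum_{n\ge0}\frac{(x/2)^{2n}}{n!^2}$$

is the modified Bessel function.

**Proposition 5.** The infimum of the worst-case regrets of committees is $\kappa$.

*Proof.* We first reduce to finite problems. Imagine $m$ voters, each of whom may change vote once. Let $Q_m$ consist of the triples $(i,j,w)$ of non-negative integers with $j\le w\le m-i$. Here $w$ voters favour 1, while $i$ can still switch to 1 and $j$ can still switch to 0. The order is generated by the *rises* $(i,j,w)\prec(i-1,j,w+1)$ and the *falls* $(i,j,w)\prec(i,j-1,w-1)$. The cost is the regret of guessing 1 with probability $w/m$. Let $v^{(m)}$ be the value.

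By Proposition 4, any deliberator for $Q_m$ is realized by a committee of size $m$. On each input all members start tied, with $w$ of them breaking ties toward 1 and the rest toward 0. At each rise a fresh member of the second group settles on 1. At each fall a fresh member of the first group settles on 0.

Conversely, view the members of any committee as deliberators. On a given input, let $\omega$ be the committee's probability of guessing 1 at stage $0$. Each member's probability moves at most once, to $0$ or to $1$. So the upward moves contribute a total $\alpha\le1-\omega$, and the downward moves a total $\beta\le\omega$. Start in $Q_m$ at $(m-w,w,w)$ with $w=\lfloor m\omega\rfloor$. As the totals grow, keep the numbers of rises and falls equal to $\lfloor m\alpha\rfloor$ and $\lfloor m\beta\rfloor$. This tracks the committee's probability, and hence its regret, to within $2/m$.

It therefore suffices to show that $v^{(m)}\ge\kappa$ for all $m$, and that $v^{(m)}\to\kappa$ along even $m$.

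Put $x=2p-1$. Then $2R=|x|-(2w/m-1)x$. Linear terms pass through envelopes, and by (1) only single rises and falls matter. So $2u_{(i,j,w)}=g_{ij}(x)-(2w/m-1)x$, where

$$g_{ij}(x)=\min\Big\{|x|,\ \operatorname{cav}g_{i-1,j}(x)-\frac{2x}m,\ \operatorname{cav}g_{i,j-1}(x)+\frac{2x}m\Big\}$$

and terms with a negative index are omitted. Define

$$U_{ij}=1+\frac1m\sum_{i'<i}W_{i'j},\qquad V_{ij}=1+\frac1m\sum_{j'<j}W_{ij'},\qquad W_{ij}=U_{ij}+V_{ij}.$$

Unrolling this recursion gives

$$W_{ij}=2\sum_{k,l\ge0}\binom ik\binom jl\binom{k+l}k m^{-k-l},\tag{7}$$

where one chooses the $k$ values to which the first index descends, the $l$ values to which the second descends, and an interleaving. So $W$, $U$, and $V$ are non-decreasing in both indices.

Let $J_{ij}=[-1/V_{ij},\,1/U_{ij}]$, and let

$$\Lambda_{ij}(x)=\frac{2+(V_{ij}-U_{ij})x}{W_{ij}}$$

be the affine function that agrees with $|x|$ at the endpoints of $J_{ij}$. We claim that $\operatorname{cav}g_{ij}\le\Lambda_{ij}$ on $[-1,1]$, with equality on $J_{ij}$. It suffices to show that $g_{ij}\le\Lambda_{ij}$, with equality at those two endpoints. We use induction on $i+j$ and treat $x\ge0$, the other side being symmetric.

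Put $b=1/U_{ij}$. If $i\ge1$, the relation $U_{ij}=U_{i-1,j}+W_{i-1,j}/m$ gives

$$\Lambda_{i-1,j}(b)-2b/m=b.\tag{8}$$

On $[0,b]$ we have $g_{ij}\le|x|\le\Lambda_{ij}$. If $x>b$, then $i\ge1$ and $g_{ij}(x)\le\Lambda_{i-1,j}(x)-2x/m$. This last affine function agrees with $\Lambda_{ij}$ at $b$ by (8), and is at least $\Lambda_{ij}$ at $0$. So it is at most $\Lambda_{ij}$ beyond $b$.

For equality at $b$, note that $b$ lies in $J_{i-1,j}$ and $J_{i,j-1}$ whenever these are defined. By the induction hypothesis and (8), the second term in the minimum defining $g_{ij}(b)$ equals $b$. The third equals $\Lambda_{i,j-1}(b)+2b/m\ge b$. So $g_{ij}(b)=b$, and the claim follows.

Evaluating the envelope at $x=0$ shows that $\sup u_{(i,j,w)}\ge1/W_{ij}$. Equality holds when $i=j=w=m/2$, since $\Lambda_{ij}$ is then constant and the linear term vanishes.

Finally, put $\alpha=i/m$ and $\beta=j/m$, so that $\alpha+\beta\le1$. From (7) and the identity $\binom{k+l}k=\sum_n\binom kn\binom ln$,

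$$\frac{W_{ij}}2\le\sum_{k,l}\binom{k+l}k\frac{\alpha^k\beta^l}{k!\,l!}=e^{\alpha+\beta}I_0\big(2\sqrt{\alpha\beta}\big)\le e\,I_0(1).$$

So $v^{(m)}\ge\kappa$. By dominated convergence, $W_{m/2,m/2}\to2eI_0(1)$, so $v^{(m)}\to\kappa$ along even $m$. □

For $m=2$ we have $W_{11}=5$. So two Bayesians who break ties in opposite ways can already guarantee $1/5$. By Corollary 2, they would lose this advantage if they pooled their priors into a single computable mixture.

## 7. Learning the Chances

We turn from acting well to estimating the chances themselves. A *$k$-guess forecaster* may, on each input, stay silent or announce up to $k$ successive points of $\Delta$, of which the last counts. Its verdicts are a least element $\bot$ and the pairs $(x,j)$ with $x\in\Delta$ and $0\le j<k$, where $(x,j)\prec(x',j')$ when $j'<j$. The costs are $R(\bot,p)=1$ and $R((x,j),p)=\|x-p\|/2$. A one-guess forecaster is just a partial computable function.

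Call a forecaster *universal for $K$* if $C_N\to0$ almost surely under every $K$-source. For $p,p'\in K$, write $p\rhd p'$ if $p'\ne p$ and $p'$ occurs in some splitting of $p$.

**Proposition 6.** Let $K$ be non-empty, compact, and tame. There is a $k$-guess forecaster universal for $K$ if and only if there is no chain $p_0\rhd p_1\rhd\cdots\rhd p_k$ in $K$ (repetitions allowed).

*Proof.* Put $g_{-1}=1$ and $g_j=\inf_x\operatorname{cav}u_{(x,j)}$. By (1),

$$u_{(x,j)}(p)=\min\{\|x-p\|/2,\ g_{j-1}(p)\},\qquad v=\sup u_\bot=\sup g_{k-1}.$$

By Theorem 1, a universal forecaster exists if and only if $v=0$. So it suffices to show that $g_j(p)>0$ if and only if a chain with $j+1$ steps starts at $p$. This is trivial for $j=-1$. Assume it for $j-1$.

Suppose that no such chain starts at $p$. Then each point $p'$ in a splitting of $p$ either equals $p$ or has $g_{j-1}(p')=0$. So $\operatorname{cav}u_{(p,j)}(p)=0$.

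Suppose instead that such a chain begins $p\rhd p'$. Then both $g_{j-1}(p)$ and $g_{j-1}(p')$ are positive. Mix a splitting containing $p'$ with the trivial splitting, to get one in which both $p$ and $p'$ have weight at least some $\lambda>0$. Every $x$ is at distance at least $\|p-p'\|/2$ from one of these two points. Hence

$$g_j(p)\ge\lambda\min\{\|p-p'\|/4,\ g_{j-1}(p),\ g_{j-1}(p')\}>0.\qquad\square$$

**Corollary 4.** For such $K$, there is a partial computable forecaster universal for $K$ if and only if no point of $K$ is a mixture of other points of $K$.

**Example 4.** For binary data, one guess suffices when $K$ has two points. This covers computable patterns seen through independent noise of a known rational rate. When $K$ has three points, two guesses are necessary and sufficient. When it has four or more, no finite number suffices, since any two non-extreme points occur in splittings of each other. With three outcomes, by contrast, a single partial machine is universal for a whole tame circle of chances.

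## 8. The Reckoning

| Learner | Computable sequences | Computable measures |
|---|---|---|
| Total extrapolators | $1$ | $1$ |
| Total extrapolators with lotteries | $1/2$ | $1/2$ |
| Partial extrapolators | $0$ | $1/2$ |
| Computable Bayesians without lotteries | $0$ | $1/3$ |
| Computable Bayesians | $0$ | $1/4$ |
| Committees (infimum) | $0$ | $1/(2eI_0(1))$ |
| At most $k\ge1$ reversals per guess | $0$ | $1/(2k+1)$ |

Table 1: Optimal worst-case excess error rates for guessing bits.

The column for computable sequences reflects what was known: once a learner escapes the demand to halt with a final answer, she can learn every such sequence up to a vanishing rate of error. The column for computable measures shows how much of that escape survives when the data involve chance, and it separates kinds of learner that deterministic data cannot tell apart.

Chance as such is not the obstacle, since universal forecasters exist for many classes of chance processes. The obstacle is that what looks like chance may be an average of finer chances that a longer computation would reveal. A learner who waits for them may wait forever, and a learner who commits may be overtaken by them. Theorem 1 says that this dilemma accounts for the whole long-run cost.

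For a Bayesian, the available commitments are fixed by the ties among acts that her credences can sustain. When one credence ties together a best act for every outcome, she matches the best machines on computable sequences. When no credence does, she falls short of them, by exactly the amount given in Corollary 3.
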